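# Representation Learning for Clustering: Fast Rates and a Threshold at Factor Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ashtiani and Ben-David showed that a representation for $k$-means can be learned to excess error $\epsilon$ from $\tilde O((k+D)/\epsilon^2)$ expert-clustered points, where $D$ measures the capacity of the class of representations. We strengthen this bound to
$$O\Big(\frac{D+\sqrt{kD}}{\epsilon}+\frac{\mathrm{opt}\cdot(k+D)}{\epsilon^2}\Big),$$
where $\mathrm{opt}$ is the unknown error of the best representation. The first term is optimal up to a constant factor. We also determine when the dependence on $k$ can be polynomially sublinear. For every $\alpha>2$, error $\alpha\cdot\mathrm{opt}+\epsilon$ is attainable with a sample size growing as $k^{1-\Omega_\alpha(1)}$. For every $\alpha<2$, it requires $\Omega(k/\log k)$ points, even with two candidate representations.

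## 1. Motivation

The outcome of $k$-means depends on how the data are represented, and the right representation depends on the task. One way to communicate the task is to let an expert cluster a small random sample. The expert's time is then the main cost.

The existing guarantee for this protocol asks for more sample points than there are clusters. When records are grouped by the person they describe, for example, this may already be too many. The guarantee also stays the same when some candidate representation fits the expert's clustering perfectly. This raises three questions.

- Does a class that fits well need less advice?
- Can we learn from a sample that misses almost every cluster?
- If so, how closely can we compete with the best representation?

## 2. Background

**Clustering with advice.** The framework is due to Ashtiani and Ben-David (2015). Under a uniqueness assumption with parameter $\eta$, their main theorem gives sample complexity
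$$O\big((k+\mathrm{Pdim}(\mathcal F)+\log(1/\delta))/\epsilon^2\big),\tag{1}$$
up to logarithmic factors in $k$ and $1/\eta$. Their learner is the transductive empirical risk minimizer (TERM). The term $k$ pays for matching a candidate's clusters to the expert's.

We know of no published improvement of (1) in this model. Related work recovers an optimal $k$-means clustering under a fixed representation (Gamlath et al., 2018), or evaluates particular clustering algorithms on subsamples (Chatziafratis et al., 2024).

**Selection and testing.** Rates that improve with the optimal error are classical in classification. Selecting a hypothesis through pairwise comparisons goes back to Yatracos (1985). Bousquet et al. (2019) studied the optimal approximation factors for such selection among densities.

In distribution testing, tolerance to error moves the sample complexity from $\sqrt k$ to $k/\log k$ (Valiant and Valiant, 2011; Canonne et al., 2022). Our lower bounds use the moment matching method of this literature (Raskhodnikova et al., 2009; Cai and Low, 2011; Wu and Yang, 2019).

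**Local algorithms.** We borrow three further ideas:

- estimating the value of an optimization problem by a local algorithm (Kuhn et al., 2006; Parnas and Ron, 2007);
- simulating a few queries by many random samples (Goldreich and Ron, 2016);
- stabilizing a subgraph count by a linear program (Kasiviswanathan et al., 2013).

## 3. The Model

The protocol is that of Ashtiani and Ben-David.

1. The learner knows a finite set $X$ and a class $\mathcal F$ of mappings $X\to(0,1)^n$.
2. A uniformly random subset $S\subseteq X$ of size $m$ is drawn ($S=X$ if $m\ge|X|$).
3. The expert reveals the partition of $S$ induced by an arbitrary target $k$-clustering $C^*$.
4. The learner, which may be randomized, selects $\hat f\in\mathcal F$.

The result is $C^{\hat f}$, where $C^f$ denotes the optimal $k$-means clustering of $X$ under $f$, with ties broken by a fixed rule. A $k$-clustering may have empty clusters.

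## 4. Problem Formulation

The distance between two clusterings is
$$\Delta_X(A,B)=\min_\sigma\frac1{|X|}\sum_{i=1}^k|A_i\triangle B_{\sigma(i)}|,$$
where $\sigma$ ranges over permutations of $[k]$. Put $\mathrm{opt}=\inf_{f\in\mathcal F}\Delta_X(C^*,C^f)$.

**Definition 1 (Learning with factor $\alpha$).** For $\epsilon,\delta\in(0,1)$, a learner succeeds with factor $\alpha$ if, with probability at least $1-\delta$,
$$\Delta_X(C^*,C^{\hat f})\le\alpha\cdot\mathrm{opt}+\epsilon .$$

Factor $1$ is the original PAC requirement.

**Definition 2 (Uniqueness; Ashtiani and Ben-David).** The cost of a partition under $f$ is the average squared distance from $f(x)$ to the mean of its cluster. For $\eta\le1$, the class $\mathcal F$ is $(\eta,\rho)$-unique if, for every $f\in\mathcal F$, every partition $P$ whose cost exceeds the optimum by less than $\eta$ satisfies $\Delta_X(P,C^f)<\rho$.

Let $\mathcal H\subseteq\{C^f:f\in\mathcal F\}$ be a smallest set that has a member within $\Delta_X$-distance $\epsilon/20$ of every $C^f$. Our capacity parameter is
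$$D=\ln(e|\mathcal H|/\delta).$$
Uniqueness is needed only to bound $D$ by the pseudo-dimension. As in the original work, $\mathrm{Pdim}(\mathcal F)$ is $n$ times the largest pseudo-dimension of a coordinate class of $\mathcal F$.

## 5. Results

The notation $O(\cdot)$ below hides no logarithms.

**Theorem 1 (Sample complexity).** There is a learner, not given $\mathrm{opt}$, that succeeds with factor $1$ once the sample size reaches
$$O\Big(\frac{D+\sqrt{kD}}{\epsilon}+\frac{\mathrm{opt}\cdot(k+D)}{\epsilon^2}\Big).$$
If $\mathcal F$ is $(\eta,\epsilon/20)$-unique, then $D=O\big(\mathrm{Pdim}(\mathcal F)\log(2n/\eta)+\log(e/\delta)\big)$.

Since $\mathrm{opt}\le2$, this recovers (1), without its $\log k$ factor. The original statement assumes $(\eta,\epsilon)$-uniqueness, but its proof also uses a cover at a constant fraction of $\epsilon$.

When $\mathrm{opt}=0$, the dependence on both $k$ and $1/\epsilon$ improves quadratically. For linear mappings $\mathbb R^{d_1}\to\mathbb R^{d_2}$, the theorem applies with $\mathrm{Pdim}(\mathcal F)\le d_1d_2$.

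**Theorem 2 (Factors above two).** For every $\alpha>2$ there are an integer $r=r(\alpha)$ and a learner that succeeds with factor $\alpha$, for every target, from
$$O_\alpha\Big(\frac{D+k^{1-1/r}D^{1/r}}{\epsilon}\Big)$$
points. For $\alpha>4$ one can take $r=2$.

**Theorem 3 (Lower bounds).** Let $\delta=1/8$, let $p\ge1$ be an integer, and let $k$ be sufficiently large (depending on $\alpha$ in part (b)). There is an absolute constant $c>0$ such that the following hold.

- **(a)** For $\epsilon\le c$, some class of at most $2^p$ mappings requires $\Omega((p+\sqrt{kp})/\epsilon)$ points even when $\mathrm{opt}=0$, and hence for every factor.
- **(b)** For $1\le\alpha<2$ and $\epsilon\le(2-\alpha)/16$, some class of two mappings requires $\Omega_\alpha(k/(\epsilon\log k))$ points for factor $\alpha$.
- **(c)** For $\tau\le1/2$ and $\epsilon\le c\tau$, some class of at most $2^p$ mappings requires $\Omega\big(\tau(p+k/\log^2k)/\epsilon^2\big)$ points for factor $1$, even when $\mathrm{opt}\le\tau$.

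These classes are real-valued, have pseudo-dimension at most $p$, and are $(\eta,\epsilon/20)$-unique with $\eta=\Omega(\epsilon/k^3)$.

Thus $2$ is the exact threshold for a polynomially sublinear dependence on $k$.

The theorems also describe the original factor-$1$ problem under a promise $\mathrm{opt}\le\tau$. For classes of $2^p$ mappings, $\delta=1/8$, small $\epsilon$ and $\tau$, and fixed $\gamma>0$, they give the following worst-case bounds.

| Accuracy | Sample complexity |
|---|---|
| $\epsilon\ge(3+\gamma)\tau$ | $\Theta\big((p+\sqrt{kp})/\epsilon\big)$ |
| $\epsilon\ge(1+\gamma)\tau$ | $O\big((p+k^{1-1/r}p^{1/r})/\epsilon\big)$, with $r$ depending only on $\gamma$ |
| $\epsilon\le c\tau$ | $\tau(k+p)/\epsilon^2$, up to a factor $O(\log^2k)$ |

## 6. Proof

### 6.1 Plan of Attack

A small sample does not reveal the error of a candidate $B$. We therefore use a rival candidate $A$ to decide where to look for evidence against $B$. The steps are:

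1. Bound $D$ by the pseudo-dimension.
2. Show that suitable tests on $r$-tuples of points suffice for learning.
3. Construct tests on pairs, which give every factor above $4$.
4. Combine them with TERM to obtain Theorem 1.
5. Construct tests on trees, which give every factor above $2$.

Theorem 3 is proved in the appendix.

### 6.2 Preliminaries

Let $\nu$ be the uniform distribution on $X$. We may assume that the sample is $x_1,\dots,x_m$, drawn i.i.d. from $\nu$. Indeed, the learner can draw an i.i.d. sequence itself and replace its distinct values by distinct random elements of $S$.

A pair of points is a *conflict* for $(A,B)$ if exactly one of the two clusterings puts it in a common cluster. A set has no conflicts exactly when $A$ and $B$ agree on it after relabeling.

For a measure $\mu$ on $X$, let $g_\mu(A,B)$ be the largest mass of a conflict-free set, and let $d_\mu=\mu(X)-g_\mu$. Then $d_\mu$ is monotone in $\mu$, and
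$$d:=d_\nu=\Delta_X/2 .$$
We write $\mu|G$ for the restriction of $\mu$ to $G$. For each clustering $A$, fix a largest conflict-free set $G_A$ for $(C^*,A)$. Thus $\nu(X\setminus G_A)=d(C^*,A)$.

We use the concentration inequality for self-bounding functions (McDiarmid and Reed, 2006; see also Boucheron et al., 2009). Let $Z\ge0$ be a function of independent variables, and let $Z_i$ be a function of all but the $i$-th. Suppose that $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le rZ$, where $r\ge1$. Then
$$\Pr(|Z-\mathbb EZ|\ge t)\le2\exp\Big(-\frac{t^2}{2r(\mathbb EZ+t)}\Big).$$
In particular, with probability at least $1-2e^{-u}$,
$$|Z-\mathbb EZ|\le\sqrt{2ru\,\mathbb EZ}+2ru.\tag{2}$$
We also use the elementary inequality
$$\mathbb E\max_iY_i\le\max_i\mathbb EY_i+\Big(\sum_i\operatorname{Var}Y_i\Big)^{1/2}.\tag{3}$$

The first lemma follows the covering argument of Ashtiani and Ben-David.

**Lemma 1 (Covering).** If $\mathcal F$ is $(\eta,\epsilon/20)$-unique, then $\ln|\mathcal H|=O(\mathrm{Pdim}(\mathcal F)\log(2n/\eta))$.

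*Proof.* For $z\in[0,1]^n$,
$$\big|\|f(x)-z\|_2^2-\|f'(x)-z\|_2^2\big|\le2\|f(x)-f'(x)\|_1 .$$
Suppose that $\mathbb E_\nu\|f-f'\|_1<\eta/4$. The costs of any partition under $f$ and $f'$ then differ by less than $\eta/2$. So the cost of $C^{f'}$ under $f$ exceeds the optimum by less than $\eta$, and $\Delta_X(C^f,C^{f'})<\epsilon/20$.

A $[0,1]$-valued class of pseudo-dimension $q$ has an $L_1(\nu)$ cover of radius $t\le1$ and size at most $e(q+1)(2e/t)^q$ (Haussler, 1995). For $q=0$ the class is a single function. Use this to partition each coordinate class into cells of diameter less than $\eta/(4n)$. Choosing one member of $\mathcal F$ from each product cell that meets $\mathcal F$ gives the required cover. ∎

### 6.3 Sufficiency of Local Tests

**Definition 3 (Test).** An $(r,K)$-test consists of a known measure $Q$ on $X^r$ and a function $h:X^r\to[0,1]$ such that:

- $h$ can be evaluated from its $r$ arguments and their partition by $C^*$;
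- for each nonempty $I\subseteq[r]$, the marginal of $Q$ on the coordinates $I$ is at most $K^{|I|-1}\nu^{|I|}$.

The value of the test is $W=\int h\,dQ$.

**Lemma 2 (Estimating a test).** Let $m\ge r$, $\ell>0$ and $\beta\ge\ell\sum_{j=1}^r(r^2/m)^jK^{j-1}$. Every $(r,K)$-test has an estimator $\hat W$ such that, with probability at least $1-2e^{-u}$,
$$(1-\beta)W-\zeta\le\hat W\le W+\zeta,\qquad \zeta=\sqrt{2ruW/\ell}+2ru/\ell .$$

*Proof.* Let $q=dQ/d\nu^r$. For each of the $(m)_r$ ordered tuples $\phi$ of $r$ distinct sample indices, put
$$\omega_\phi=\ell\,q(x_\phi)h(x_\phi)/(m)_r .$$
Then $\mathbb E\sum_\phi\omega_\phi=\ell W$. Define $\hat W=Z/\ell$, where
$$Z=\max\Big\{\sum_\phi y_\phi:\ 0\le y_\phi\le\omega_\phi,\quad \sum_{\phi\ni i}y_\phi\le1\text{ for all }i\Big\}.$$

Let $Z_i$ be the same maximum over tuples avoiding $i$. For an optimal $y$,
$$0\le Z-Z_i\le\sum_{\phi\ni i}y_\phi\le1 .$$
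Summing over $i$ gives $\sum_i(Z-Z_i)\le rZ$, so (2) applies. Clearly $\mathbb EZ\le\ell W$. It remains to show that $\mathbb EZ\ge(1-\beta)\ell W$.

Let $\Lambda_\phi$ be the sum of $\omega_{\phi'}$ over all tuples $\phi'$ sharing an index with $\phi$, including $\phi$ itself. The choice $y_\phi=\omega_\phi\mathbf 1[\Lambda_\phi\le1]$ is feasible, so
$$Z\ge\sum_\phi\omega_\phi(1-\Lambda_\phi).$$
The fraction of tuples sharing exactly $j$ indices with $\phi$ is at most $\binom rj(r/m)^j\le(r^2/m)^j$. For each such tuple, the marginal condition gives $\mathbb E[q(x_{\phi'})\mid x_\phi]\le K^{j-1}$. Hence $\mathbb E[\Lambda_\phi\mid x_\phi]\le\beta$, which completes the proof. ∎

**Definition 4 (Comparison scheme).** A comparison scheme of order $r$, with constants $c_1,c_2,c_3$, assigns an $(r,K)$-test to every ordered pair $(A,B)$ of $k$-clusterings and every $K>0$. For every target, the value $W$ of this test must satisfy
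$$W\le d(C^*,B)\le c_1\,d(C^*,A)+c_2W+c_3\,k/K.\tag{4}$$

**Lemma 3 (Sufficiency of local tests).** Fix a comparison scheme of order $r$ and $\beta\in(0,1/4]$. Put
$$\xi=(D+k^{1-1/r}D^{1/r})/m,\qquad a=\min_{A\in\mathcal H}d(C^*,A).$$
From $m\ge r$ points one can compute scores $\Psi(B)$ with the following property. With probability at least $1-\delta/2$, every $B\in\mathcal H$, with $b=d(C^*,B)$, satisfies
$$\Psi(B)\le b+O(\sqrt{b\xi}+\xi),\qquad b\le c_1a+\frac{c_2}{1-2\beta}\Psi(B)+O(\xi).\tag{5}$$
The implied constants depend only on $r,\beta,c_2,c_3$.

Consequently, every factor $\alpha$ with $c_1+c_2<\alpha\le5$ is attained from $O((D+k^{1-1/r}D^{1/r})/\epsilon)$ points, with a constant depending on $\alpha$ and the scheme.

*Proof.* Apply Lemma 2 with
$$K=k/\xi,\qquad \ell=\frac{\beta D}{r^{2r+1}\xi},\qquad u=3D .$$
For $1\le j\le r$ we have $(m\xi)^j\ge Dk^{j-1}$, as one checks separately for $k\le D$ and $k>D$. Therefore
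$$\ell\sum_{j=1}^r(r^2/m)^jK^{j-1}=\frac{\beta}{r^{2r+1}}\sum_{j=1}^r r^{2j}\frac{Dk^{j-1}}{(m\xi)^j}\le\beta .$$
The estimates for all ordered pairs in $\mathcal H$ hold together, except with probability $2|\mathcal H|^2e^{-3D}\le\delta/2$. They have $\zeta=O(\sqrt{W\xi}+\xi)$.

Set $\Psi(B)=\max_{A\in\mathcal H}\hat W(A,B)$. The left inequality in (4) gives the first claim of (5). Since $\zeta\le\beta W+O(\xi)$, we also have $(1-2\beta)W\le\hat W+O(\xi)$. The right inequality in (4), for a best $A\in\mathcal H$, gives the second claim.

A minimizer $\hat B$ of $\Psi$ has $\Psi(\hat B)\le(1+\beta)a+O(\xi)$. Hence
$$d(C^*,\hat B)\le\Big(c_1+c_2\frac{1+\beta}{1-2\beta}\Big)a+O(\xi).$$
Choose $\beta$ so that the coefficient of $a$ is at most $\alpha$, and output a mapping that induces $\hat B$. As $2a\le\mathrm{opt}+\epsilon/20$, its error is at most $\alpha\cdot\mathrm{opt}+\epsilon/4+O(\xi)$. ∎

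### 6.4 Tests on Pairs

**Lemma 4.** There is a comparison scheme of order $2$ with $c_1=c_2=2$ and $c_3=6$.

*Proof.* Put $t=\lceil|X|/K\rceil$ and start with $R=X$. As long as possible, remove from $R$ two disjoint $t$-element sets $P,P'$ such that every pair in $P\times P'$ is a conflict for $(A,B)$. Let $Q$ give mass $1/(t|X|)$ to each pair in each removed product $P\times P'$.

Then $Q\le K\nu^2$, and the two marginals of $Q$ sum to $\nu|(X\setminus R)$. Let $h$ indicate a conflict for $(C^*,B)$. This defines a $(2,K)$-test.

Consider the final set $R$, and split $A_i\cap R$ into cells according to $B$. If some cell has at least $t$ points, the other cells together have at most $t-1$. If no cell does, then $|A_i\cap R|\le3(t-1)$. Otherwise we could collect whole cells totalling between $t$ and $2t-2$ points, leave at least $t$ points, and make another removal.

In both cases, deleting at most $3(t-1)$ points leaves a subset of a single cell. Do this for every $A_i$, and symmetrically for every $B_j$. We obtain a conflict-free set $R'\subseteq R$ for $(A,B)$ with $\nu(R\setminus R')\le6k/K$.

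Each conflict for $(C^*,B)$ has an endpoint outside $G_B$. So $W\le d(C^*,B)$.

Let $W'$ be the $Q$-mass of the conflicts for $(C^*,A)$. In the same way, $W'\le\nu((X\setminus R)\setminus G_A)$. Each pair in the support of $Q$ is a conflict for exactly one of $(C^*,A)$ and $(C^*,B)$, so $\nu(X\setminus R)=2(W+W')$. Finally, $R'\cap G_A$ is conflict-free for $(C^*,B)$. Therefore
$$d(C^*,B)\le2W+2W'+\nu(R\setminus G_A)+\frac{6k}K\le2W+2d(C^*,A)+\frac{6k}K.\qquad∎$$

Lemmas 3 and 4 prove Theorem 2 for $\alpha>4$.

### 6.5 Combining Pair Tests with TERM

We need two facts about the clustering distance. Both are used again for the tests on trees.

**Lemma 5 (Splitting).** For $\lambda:X\to[0,1]$, let
$$\Phi_\mu(\lambda)=\sum_j\max_i\int_{A_i\cap B_j}\lambda\,d\mu+\sum_i\max_j\int_{A_i\cap B_j}(1-\lambda)\,d\mu .$$
Then $g_\mu(A,B)=\min_\lambda\Phi_\mu(\lambda)$.

*Proof.* A matching uses at most one cell $A_i\cap B_j$ for each $i$ and each $j$, so $g_\mu\le\Phi_\mu(\lambda)$.

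By linear programming duality for bipartite matching, there are $u_i,v_j\ge0$ with $u_i+v_j\ge\mu(A_i\cap B_j)$ and $\sum u_i+\sum v_j=g_\mu$. On $A_i\cap B_j$ take $\lambda=v_j/(u_i+v_j)$, with $0/0=0$. The two integrals over this cell are at most $v_j$ and $u_i$, respectively. ∎

**Lemma 6 (Thinning).** Given $A$, $B$ and $M\ge2$, there is a measure $\mu\le\nu$ with $\mu(X)\le(2M+1)d(A,B)$ such that, for every $G\subseteq X$,
$$d_{\nu|G}(A,B)\le d_{\mu|G}(A,B)+\frac{\nu(X\setminus G)}{M-1}.$$

*Proof.* Label the clusters so that the identity is an optimal matching. Put $O_i=A_i\cap B_i$ and $e_i=\nu(A_i\triangle B_i)$, so that $\sum_ie_i=2d(A,B)$. Whenever $\nu(O_i)>Me_i$, scale $\nu$ down on $O_i$ to total mass $Me_i$. The resulting measure $\mu$ obeys the stated mass bound.

Let $H\subseteq G$ be conflict-free with $\mu(G\setminus H)=d_{\mu|G}(A,B)$. For each scaled $O_i$ in turn, replace $H$ by
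$$\big(H\setminus(A_i\triangle B_i)\big)\cup(O_i\cap G).$$
Points of $O_i$ conflict exactly with the points of $A_i\triangle B_i$, so $H$ stays conflict-free.

If $H$ already met $O_i$, this step removes nothing. Otherwise it removes $\mu$-mass at most $e_i$ and adds $\mu(O_i\cap G)$. A net loss therefore requires $\mu(O_i\cap G)<e_i$, and then $\nu(O_i\setminus G)\ge(M-1)e_i$. So the total loss is at most $\nu(X\setminus G)/(M-1)$.

No step removes a point of any $O_j$. Hence $\mu=\nu$ on the final set $G\setminus H$, and the claim follows. ∎

Let $\hat\nu$ be the empirical distribution, and let $\hat d(B)=d_{\hat\nu}(C^*,B)$ be the quantity that TERM minimizes.

**Lemma 7.** Fix $B$ and put $b=d(C^*,B)$. With probability at least $1-6e^{-u}$,
$$b-O\Big(\sqrt{\frac{b(k+u)}m}+\frac um\Big)\le\hat d(B)\le b+O\Big(\sqrt{\frac{bu}m}+\frac um\Big).$$

*Proof.* For the upper bound, use $\hat d(B)\le\hat\nu(X\setminus G_B)$ and apply (2) to this binomial count.

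For the lower bound, apply Lemma 6 to $(C^*,B)$ with $M=2$ and $G=X$. This gives $\mu\le\nu$ with $\mu(X)\le5b$ and $d_\mu(C^*,B)\ge b$. Retain each sample point $x$ independently with probability $\mu(x)/\nu(x)$, and let $\hat\mu$ give mass $1/m$ to each retained point. Then
$$\hat d(B)\ge\hat\mu(X)-g_{\hat\mu}(C^*,B).$$
Let $\lambda$ minimize $\Phi_\mu$ for the pair $(C^*,B)$. By Lemma 5, (3) and Cauchy–Schwarz,
$$\mathbb Eg_{\hat\mu}\le\mathbb E\Phi_{\hat\mu}(\lambda)\le g_\mu+\sum_j\sqrt{\frac{\mu(B_j)}m}+\sum_i\sqrt{\frac{\mu(C_i^*)}m}\le g_\mu+2\sqrt{\frac{5bk}m}.$$
Both $m\hat\mu(X)$ and $mg_{\hat\mu}$ have mean at most $5bm$, and both are self-bounding with $r=1$. For the latter, deleting a sample point changes it by at most one, and changes nothing if the point is outside a fixed optimal set. Applying (2) to both proves the bound. ∎

**Proof of Theorem 1.** Lemma 1 gives the bound on $D$. Let $\Psi$ be the score from Lemma 3 for the pair tests, with $\beta=1/10$. The learner outputs a mapping that induces
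$$\hat B\in\arg\min_{B\in\mathcal H}\ \max\{\Psi(B),\hat d(B)\}.$$
Put $\xi=(D+\sqrt{kD})/m$ and $\kappa=(k+D)/m$, so that $\xi\le2\kappa$. With probability at least $1-\delta$, both (5) and Lemma 7 with $u=3D$ hold throughout $\mathcal H$.

Comparing $\hat B$ with a best member of $\mathcal H$ gives
$$\max\{\Psi(\hat B),\hat d(\hat B)\}\le a+O(\sqrt{a\xi}+\xi).$$
Write $b=d(C^*,\hat B)$. By (5),
$$b\le2a+\tfrac52\Psi(\hat B)+O(\xi)\le5a+O(\xi).\tag{6}$$
By Lemma 7 and (6),
$$b\le\hat d(\hat B)+O(\sqrt{b\kappa}+\kappa)\le a+O(\sqrt{a\kappa}+\kappa).\tag{7}$$

Recall that the learner's error is $2b$ and that $2a\le\mathrm{opt}+\epsilon/20$.

If $\mathrm{opt}\le\epsilon/10$, then (6) gives $2b\le\mathrm{opt}+0.65\,\epsilon+O(\xi)$. So $m=O((D+\sqrt{kD})/\epsilon)$ suffices.

If $\mathrm{opt}>\epsilon/10$, then $a\le\mathrm{opt}$. For $m\ge L\cdot\mathrm{opt}\cdot(k+D)/\epsilon^2$ we have $\sqrt{a\kappa}\le\epsilon/\sqrt L$ and $\kappa\le10\epsilon/L$. With a large absolute constant $L$, (7) gives $2b\le\mathrm{opt}+\epsilon$. ∎

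### 6.6 Tests on Trees

Let $G=G_A$. On $G$ the target agrees with $A$, so
$$d(C^*,B)\le d(C^*,A)+d_{\nu|G}(A,B).\tag{8}$$
Every conflict for $(C^*,B)$ inside $G$ lies within a cluster of $A$ or of $B$, and the learner knows these clusters. By exploring them, we build a test whose value nearly dominates the last term of (8), even though $G$ is unknown.

**Lemma 8.** For every $\gamma\in(0,1/2]$ there is a comparison scheme of order $r=\exp(O(\gamma^{-4}\log(1/\gamma)))$ with
$$c_1=\frac{1+2\gamma}{1-\gamma},\qquad c_2=\frac1{1-\gamma},\qquad c_3=4r .$$

*Proof.* Write $a=d(C^*,A)$ and $b=d(C^*,B)$. Put
$$M=1+1/\gamma,\qquad s=\big\lceil(3(2M+1)/\gamma)^2\big\rceil .$$
Take $\mu$ from Lemma 6. If $\mu(X)=0$, that lemma with $G=X$ gives $d(A,B)=0$, and $Q=0$ works. Otherwise let $\bar\mu=\mu/\mu(X)$.

*Step 1: a random tree.* Consider the infinite tree-like arrangement in which each node belongs to one $A$-group and one $B$-group, each of $s$ nodes. It grows from a root $o$ by giving each node its missing groups, each with $s-1$ new nodes. Two nodes are adjacent if they share a group.

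Assign points to the nodes, starting with $x_o\sim\bar\mu$. When an $A$-group is attached to a node whose point lies in $A_i$, its new nodes receive independent points from $\bar\mu(\cdot\mid A_i)$. Treat $B$-groups in the same way.

On a finite connected union of groups, an admissible assignment has probability
$$\prod_v\bar\mu(x_v)\prod_{\Gamma}\bar\mu(\text{cluster of the group }\Gamma)^{-(s-1)} .$$
This expression does not involve the root. The law is thus invariant under the automorphisms that preserve group types, and these act transitively on the nodes. In particular, every $x_v$ has law $\bar\mu$, and the points of a group are i.i.d. given its cluster.

*Step 2: the statistic.* Call a set of nodes *valid* if its points are conflict-free for $(C^*,B)$. Start with $\lambda^1_v=0$ at every node. In round $t=1,\dots,s$, do the following.

- In each $B$-group, find the valid subsets $I$ that maximize $\sum_{v\in I}\lambda^t_v$. Let $(y^t_v)$ be the average of their indicator vectors.
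- In each $A$-group, do the same with the weights $1-\lambda^t_v$, obtaining $(z^t_v)$.
- Let $\lambda^{t+1}_v$ be the projection of $\lambda^t_v-(y^t_v-z^t_v)/\sqrt s$ onto $[0,1]$.

Define
$$h=1-\frac1s\sum_{t=1}^s\big(\lambda^t_oy^t_o+(1-\lambda^t_o)z^t_o\big)\in[0,1].$$
This depends only on the $r\le2s^s$ nodes within distance $s$ of the root. It can be evaluated from their points and the partition of those points by $C^*$.

The procedure commutes with the automorphisms of Step 1. So an expectation at the root equals the expected average over either group containing the root. We use this in the next two steps.

*Step 3: an upper bound on the value.* In any group, the nodes whose points lie in $G_B$ form a valid set. By maximality,
$$\mathbb E[\lambda^t_oy^t_o]\ge\mathbb E[\lambda^t_o\mathbf 1_{G_B}(x_o)],\qquad \mathbb E[(1-\lambda^t_o)z^t_o]\ge\mathbb E[(1-\lambda^t_o)\mathbf 1_{G_B}(x_o)].$$
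Adding these gives
$$W_0:=\mu(X)\,\mathbb Eh\le\mu(X\setminus G_B)\le b.\tag{9}$$

*Step 4: a lower bound on the value.* Let $G=G_A$. Let $\lambda$ minimize $\Phi_{\bar\mu|G}$ for the pair $(A,B)$, with $\lambda=0$ outside $G$. Put $\lambda^*_v=\lambda(x_v)$.

As in the analysis of online gradient descent (Zinkevich, 2003), every outcome satisfies
$$(\lambda^{t+1}_o-\lambda^*_o)^2\le(\lambda^t_o-\lambda^*_o)^2-\frac2{\sqrt s}(\lambda^t_o-\lambda^*_o)(y^t_o-z^t_o)+\frac1s .$$
Summing over $t$ yields
$$1-h\le\frac1s\sum_{t=1}^s\big(\lambda^*_oy^t_o+(1-\lambda^*_o)z^t_o\big)+\frac1{\sqrt s}.\tag{10}$$

The points of a valid set that lie in $G$ are conflict-free for $(A,B)$. Within a $B$-group $\Gamma$ they therefore lie in a single $A_i$, so
$$\frac1s\sum_{v\in\Gamma}\lambda^*_vy^t_v\le\max_i\frac1s\sum_{v\in\Gamma}\lambda(x_v)\mathbf 1_{A_i\cap G}(x_v).$$
Given the cluster of $\Gamma$, the averages on the right have total variance at most $1/s$. By (3),
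$$\mathbb E[\lambda^*_oy^t_o]\le\sum_j\max_i\int_{A_i\cap B_j\cap G}\lambda\,d\bar\mu+\frac1{\sqrt s}.$$

Within an $A$-group, the points of a valid set that lie in $G$ belong to a single $B_j$. Each point outside $G$ contributes at most one. The same argument gives
$$\mathbb E[(1-\lambda^*_o)z^t_o]\le\bar\mu(X\setminus G)+\sum_i\max_j\int_{A_i\cap B_j\cap G}(1-\lambda)\,d\bar\mu+\frac1{\sqrt s}.$$

Substituting into (10) and using Lemma 5, we obtain $\mathbb Eh\ge d_{\bar\mu|G}(A,B)-3/\sqrt s$. Since $\mu(X)\le(2M+1)(a+b)$, this gives
$$W_0\ge d_{\mu|G}(A,B)-\gamma(a+b).$$
Together with (8) and Lemma 6, it follows that
$$(1-\gamma)b\le(1+2\gamma)a+W_0.\tag{11}$$

*Step 5: the marginal condition.* Let $L$ be the union of the clusters of $A$ or $B$ whose $\mu$-mass is below $1/K$. Then $\mu(L)\le2k/K$. Let $Q$ be $\mu(X)$ times the law of the $r$ relevant points, restricted to the event that none of them lies in $L$. A union bound gives
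$$W_0-2rk/K\le W\le W_0 .$$
With (9) and (11), this proves (4).

Order the nodes as they were generated. For $x\notin L$, the probability that a non-root node receives $x$, given all earlier points, is at most $K\mu(x)\le K\nu(x)$. In any set $I$ of nodes, the first node has law $\bar\mu$, and $\mu(X)\bar\mu\le\nu$. Conditioning successively shows that the marginal of $Q$ on $I$ is at most $K^{|I|-1}\nu^{|I|}$. ∎

**Proof of Theorem 2.** We may assume $\alpha\le5$. For $\alpha>4$, combine Lemmas 3 and 4. Otherwise choose $\gamma$ with $(2+2\gamma)/(1-\gamma)<\alpha$, and combine Lemmas 3 and 8. ∎

## 7. Conclusions and Future Work

The price of having many clusters depends on how well the class fits. The original PAC guarantee can be met while paying the term $(k+D)/\epsilon^2$ only in proportion to $\mathrm{opt}$. The remaining cost, $(D+\sqrt{kD})/\epsilon$, is unavoidable. For arbitrary targets, a polynomial saving in $k$ is possible for every factor above $2$ and for no factor below $2$.

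Two questions remain open.

- What is the best exponent of $k$ for $2<\alpha\le4$? Our $r(\alpha)$ is very large, and we do not claim that it is optimal.
- For which classes can these rates be attained efficiently? Our learners search a cover of $\mathcal F$, so the guarantees concern sample size only.

## Appendix: Proof of Theorem 3

In each construction, $X$ consists of equal-sized *blocks*, of rational total mass $\theta\in[\epsilon,1/4]$, and a *background*. All candidates and targets cluster the background in the same way. Unless stated otherwise, the background is split evenly among the clusters that the candidates do not use on the blocks. A grid is a block divided into equal cells, arranged in rows and columns.

Each candidate $A$ will have $k$ clusters, each of mass at least $\epsilon/k$. Realize it by the mapping that sends $A_i$ to $i/(k+1)$. A real-valued class of size at most $2^p$ has pseudo-dimension at most $p$.

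To check uniqueness, take a partition of cost below $\eta=\epsilon/(160k(k+1)^2)$. The points at distance at least $1/(2k+2)$ from their center have mass below $\epsilon/(40k)$. So each of the $k$ values of the mapping has its own center at distance less than $1/(2k+2)$, and all other points are assigned to the center of their value. The partition is therefore at $\Delta_X$-distance less than $\epsilon/20$ from $A$.

### Part (a)

Take $\theta\in[8\epsilon,16\epsilon]$ and $p$ blocks. A candidate is specified by one bit per block, and the target is a uniformly random candidate.

*Case $p\le(k-1)/2$.* Each block is a $q\times q$ grid, where $q=\lfloor(k-1)/p\rfloor$. Its bit says whether its clusters are the rows or the columns. Call a block *hidden* if no two sample points share one of its rows or columns. A block fails to be hidden with probability at most
$$\binom m2\cdot2q\Big(\frac{\theta}{pq}\Big)^2\le\frac{4m^2\theta^2}{pk}.$$

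*Case $p\ge k/2$.* The background has $k$ clusters. The first two have mass $1/4$ each, and the others have equal mass. The bit of a block says which of the first two clusters it joins. Call a block *hidden* if it contains no sample point. This fails with probability at most $m\theta/p$.

In both cases, candidates that differ in $j$ bits are at $\Delta_X$-distance at least $j\theta/p$. The observations do not depend on the bit of a hidden block.

If $m\le c'(p+\sqrt{kp})/\epsilon$ for a small constant $c'$, each block is hidden with probability at least $1/2$. The expected fraction of wrong bits is then at least $1/4$. So with probability at least $1/7$ this fraction exceeds $1/8$, and the error exceeds $\theta/8\ge\epsilon$. ∎

### Part (b)

Put $M=\lceil48/(2-\alpha)\rceil$, $N=\lfloor(k-1)/M\rfloor$ and $r=\lceil2\log_2N\rceil$. Choose $\theta$ between $2\epsilon/(2-\alpha)$ and $4\epsilon/(2-\alpha)$. There are $N$ blocks, each an $M\times M$ grid. Candidate $A$ clusters all blocks by rows, and candidate $B$ clusters them by columns. Below, $o(1)$ refers to $k\to\infty$.

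*Matching moments.* Let $t_0=M$ and $t_i=M^2i^2$ for $1\le i\le r$. By Lagrange interpolation, every polynomial $P$ of degree at most $r$ satisfies
$$P(1)=\sum_{i=0}^r w_iP(t_i),\qquad w_i=\prod_{j\ne i}\frac{1-t_j}{t_i-t_j}.$$
Here $w_0>0$ and $\sum_iw_i=1$. For $i\ge1$,
$$|w_i|\le\frac1{Mi^2}\prod_{\substack{1\le j\le r\\ j\ne i}}\frac{j^2}{|j^2-i^2|}=\frac1{Mi^2}\cdot\frac{2(r!)^2}{(r-i)!\,(r+i)!}\le\frac2{Mi^2}.$$
Hence $Z:=\sum_{w_i>0}w_i=1+\sum_{w_i<0}|w_i|\le1+4/M$.

Define two integer random variables.

- $U$ equals $1$ with probability $1/Z$, and equals $t_i$ with probability $|w_i|/(Zt_i)$ when $w_i<0$.
- $V$ equals $t_i$ with probability $w_i/(Zt_i)$ when $w_i>0$.

Both equal $0$ with the remaining probability. Then $\mathbb EU=\mathbb EV=1$, their first $r$ moments agree, and both are at most $R=M^2r^2$. Every nonzero value of $V$ is at least $M$.

*Two random targets.* There are $N$ row colors and $N$ column colors. In world $A$, each row color receives a number of tokens distributed as $U$, and each column color a number distributed as $V$, all independently. World $B$ exchanges $U$ and $V$. By Chebyshev's inequality, with probability $1-o(1)$ there are $(1+o(1))N$ tokens of each type.

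Give the blocks distinct, uniformly random tokens. (If there are too few tokens, set $C^*=A$.) For each row color and each $i\in[M]$, the union of the $i$-th rows of the blocks of that color is one target cluster. Column colors define clusters from columns in the same way. The target has at most $k$ clusters, and $\mathrm{opt}\le2\theta$.

*The worlds require different answers.* In world $A$ the following statements hold with probability $1-o(1)$.

A fraction $1/(2Z)+o(1)$ of the blocks have a row color with a single token. These blocks are clustered exactly as in $A$, so
$$d(C^*,A)\le\theta\big(1/2+2/M+o(1)\big).$$
A conflict-free set for $(C^*,B)$ contains at most a $1/M$ fraction of each row-colored block. It contains at most one block's mass from each column color, and at most $(1+o(1))N/M$ column colors have tokens. So
$$d(C^*,B)\ge\theta\big(1-2/M-o(1)\big).$$
By the choice of $M$,
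$$d(C^*,B)-\alpha\,d(C^*,A)>\theta(2-\alpha)/4\ge\epsilon/2 .$$
Thus answering $B$ fails in world $A$. Symmetrically, answering $A$ fails in world $B$.

*The worlds look alike.* Keep each token independently with probability $\pi=1/(4eM^2r)$. The generating functions of $\mathrm{Bin}(U,\pi)$ and $\mathrm{Bin}(V,\pi)$ differ by
$$\sum_{j>r}\Big(\mathbb E\tbinom Uj-\mathbb E\tbinom Vj\Big)\pi^j(z-1)^j .$$
The absolute values of its coefficients sum to at most $\sum_{j>r}(2\pi R)^j/j!\le2^{-r}$. So the vectors of kept counts in the two worlds are within total variation $2N2^{-r}=o(1)$.

With probability $1-o(1)$, at least $T=\lfloor\pi N\rfloor$ tokens are kept. Listing them in random order simulates $T$ draws without replacement from all the tokens. Hence the colors of $T$ such draws are also within total variation $o(1)$ in the two worlds.

If $m\theta\le T/20$, the sample meets at most $T$ blocks with probability at least $19/20$. In that event, the observations are determined by $S$, which is independent of the target, and by the colors of those blocks. The observations in the two worlds are thus within total variation $1/20+o(1)$. Every learner then fails on some target with probability greater than $1/8$. Therefore $m=\Omega(T/\theta)=\Omega_\alpha(k/(\epsilon\log k))$ is necessary. ∎

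### Part (c)

This part adapts two standard arguments. Take $\theta\in[\tau/4,\tau/2]$, so that all targets below have $\mathrm{opt}\le\tau$. The target labels will be drawn independently at each point, given some hidden parameters. We take $X$ so large that deviations of the label frequencies from their means, and the effect of sampling without replacement, are negligible. It suffices to prove each of the two terms separately.

*The term $p$.* Use the second construction of part (a), which is defined for every $p$. Give each block a uniformly random bit. Each of its points joins the indicated cluster with probability $1/2+\beta$, and joins the other of the first two clusters otherwise. Here $\beta=8\epsilon/\theta\le1/4$.

The identity matching is optimal, since omitting either large background cluster costs $1/4\ge\theta$. Each wrong bit therefore adds $4\beta\theta/p=32\epsilon/p$ to the error, up to a negligible term.

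Flipping one bit changes the law of the observations by $O(m\theta\beta^2/p)$ in Kullback–Leibler divergence. If $m\le c'p\theta/\epsilon^2$, Pinsker's inequality shows that each bit is wrong with probability at least $1/4$. We conclude as in part (a).

*The term $k$.* Use $N=\lfloor(k-1)/2\rfloor$ blocks, each a $2\times2$ grid with cells $(s,t)\in\{\pm1\}^2$. Candidate $A$ splits each block by $s$, and candidate $B$ splits it by $t$.

Put $r=2\lceil2\log_2N\rceil$. By Lemma 1 of Cai and Low (2011) and Bernstein's bound for polynomial approximation of $|x|$, there are variables $U,V\in[-1,1]$ whose first $r$ moments agree and which satisfy
$$\mathbb E|U|-\mathbb E|V|\ge c_0/r$$
for an absolute constant $c_0>0$. Take them independent, and let $\beta=4r\epsilon/(c_0\theta)$.

If $\beta>1/2$, then $\tau/\epsilon=O(\log k)$. In this case part (b) with $\alpha=1$, whose targets have $\mathrm{opt}\le8\epsilon\le\tau$, already gives the bound. So assume $\beta\le1/2$.

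Independently for each block, draw $(u,v)$ as $\beta(U,V)$ in world $A$, and as $\beta(V,U)$ in world $B$. The target splits the block by a random sign whose mean on the cell $(s,t)$ is $us+vt$. Its agreement on this block is $(1+|u|)/2$ with $A$ and $(1+|v|)/2$ with $B$. By Hoeffding's inequality, with probability $1-o(1)$ the wrong candidate has excess error at least $\theta\beta c_0/(2r)=2\epsilon$.

Give the learner a $\mathrm{Poisson}(2m)$ number of points, together with their signs. We may assume $m\to\infty$ with $k$, so this number is at least $m$ with probability $1-o(1)$. Each block independently receives $\mathrm{Poisson}(\Lambda)$ points, where $\Lambda=2m\theta/N$.

Let $L_{u,v}$ be the likelihood ratio of one block's data against $u=v=0$. Then
$$\mathbb E_0[L_{u,v}L_{u',v'}]=e^{\Lambda(uu'+vv')}.$$
Let $\bar L_A$ and $\bar L_B$ be its averages in the two worlds. When the exponential is expanded, the terms of degree at most $r$ cancel. Hence, if $4e\Lambda\beta^2\le r$,
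$$\mathbb E_0(\bar L_A-\bar L_B)^2\le4\sum_{j>r}\frac{(2\Lambda\beta^2)^j}{j!}\le4\cdot2^{-r}.$$
The total variation over all blocks is then at most $N2^{-r/2}=o(1)$. Learning therefore requires
$$m=\Omega\Big(\frac{rN}{\theta\beta^2}\Big)=\Omega\Big(\frac{\tau k}{\epsilon^2\log k}\Big).\qquad∎$$
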